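# Sharp Stationary Conditions for Non-differentiable Vanishing Constraints under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for the strongest necessary optimality condition that can be read from the Clarke sub-differentials of a locally Lipschitz program with vanishing constraints $H_i\ge0$, $G_iH_i\le0$. We assume that the sub-differentials of the active $H_i$ with $G_i\ge 0$ are linearly independent, as they are under the non-smooth MPVC-LICQ. We determine this sharp condition as an infinite sequence of finite tests. It reduces to a finite multiplier rule if at most one of these $H_i$ fails to be strictly differentiable. Within the class of directionally differentiable $H_i$, it also does so if at most one constraint is biactive. In both rules, two branches whose multipliers have opposite signs must share a sub-gradient. Neither bound can be raised from one to two. Under MPVC-LICQ, with either two non-smooth $H_i$ or two biactive constraints, every compact effectively closed set arises as an affine section of the set of objective gradients that can occur at a minimizer. For one fixed family of rational polyhedral sub-differentials, membership in this set is undecidable, even for piecewise affine problems.

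**Keywords** Vanishing constraints · Stationary conditions · Clarke sub-differential · Constraint qualification · Undecidability

**Mathematics Subject Classification** 90C46 · 90C33 · 49J52 · 03D35

## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1] as a model for topology optimization. They have the form

$$\min f(x)\quad\text{s.t.}\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\qquad i\in I, \tag{P}$$

where $I$ is finite. Their difficulty comes from the *biactive* constraints, those with $G_i=H_i=0$, at which the feasible set splits into branches.

For smooth data, the first-order theory under the linear independence qualification MPVC-LICQ is complete. Local solutions are strongly stationary [1,2], and the same holds for related disjunctive problems [3,4]. Nothing more can be deduced from the gradients, since a strongly stationary point solves the linearized problem. Under weaker qualifications one has M-stationarity [5] and its refinements [6–8].

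Kazemi and Kanzi [9] began the study of (P) with locally Lipschitz constraints; for non-smooth equilibrium constraints see [10]. They stated MPVC-LICQ and conditions of Karush/Kuhn–Tucker (KKT) type through Clarke sub-differentials, and they sought a stronger conclusion by combining two complementary branches. Their work leads to two questions. What is the strongest necessary condition that the sub-differentials support? Is it of KKT type?

Call a condition *sharp* if it holds exactly when some problem with the given sub-differentials has a local solution at the given point. This is in the spirit of Gould and Tolle [11], except that the constraints vary as well as the objective. We assume throughout that the sub-differentials of the active $H_i$ with $G_i\ge0$ are linearly independent, and we write $\nu$ for the number of them that are not singletons. The functions $f$ and $G_i$ are arbitrary locally Lipschitz functions. Our results are as follows.

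1. The sharp condition is the solvability of an explicit sequence of finite inequality systems (Theorem 3.1).
2. If the $H_i$ are directionally differentiable, any two branches have multipliers that use the same sub-gradient wherever their signs are opposite. In this class of problems the rule is sharp when there is at most one biactive constraint (Theorem 4.2). A related finite rule is sharp for all Lipschitz problems with $\nu=1$ (Theorem 4.3). Both are strictly stronger than Clarke's multiplier rule [12] applied to every branch.
3. With $\nu=2$, or with two biactive constraints, no finite multiplier rule is sharp, even under MPVC-LICQ. For rational polyhedral sub-differentials, the objective gradients allowed by the sharp condition form an effectively closed set, and every compact effectively closed set arises as a section of such a set (Theorem 5.1). One fixed family of sub-differentials already gives an undecidable problem (Theorem 5.2).

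The second result is related to the sandwich and squeeze theorems for scalar functions [13]. Its proof uses a fixed point argument in the tradition of [14]. The third borrows three ideas from the theory of hybrid systems: the simulation of machines by piecewise linear dynamics [15], barrier certificates [16], and discounted value functions for reachability [17]. The nearest undecidability result that we know concerns robust solvability of equations [18]. It rests on homotopy theory and on instances of growing size, and neither is used here.

Section 2 fixes the notation and collects three lemmas. Section 3 derives the sharp condition. Section 4 gives the multiplier rules, and Sect. 5 shows that their range cannot be enlarged.

## 2 Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball. The support function of a non-empty compact convex set $K$ is $\sigma_K(y):=\max_{\xi\in K}\langle\xi,y\rangle$. "Homogeneous" means positively homogeneous of degree one.

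For a locally Lipschitz $\varphi$, the Clarke sub-differential $\partial_c\varphi(x)$ has support function $\varphi^\circ(x;\cdot)$. From [12] we use its upper semicontinuity, the sum and chain rules, the mean value theorem and the Fritz John multiplier rule. If $\varphi(y)-\varphi(y')\le\sigma_K(y-y')$ for all $y,y'$ near $x$, then $\partial_c\varphi(x)\subseteq K$.

All functions in (P) are locally Lipschitz on $\mathbb R^n$. The feasible point under study is the origin, and $f(0)=0$. As in [9], $I$ is divided into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the subscripts are the signs of $H_i(0)$ and $G_i(0)$, in this order. The *MPVC-LICQ* of [9] requires that

$$0\in\sum_{i\in I_{0+}\cup I_{00}\cup I_{0-}}\alpha_i\,\partial_cH_i(0)+\sum_{i\in I_{+0}\cup I_{00}}\alpha_i'\,\partial_cG_i(0)$$

hold only when all coefficients vanish. Put

$$J:=I_{0+}\cup I_{00},\qquad K_i:=\partial_cH_i(0),\qquad\sigma_i:=\sigma_{K_i}\qquad(i\in J),$$

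and let $\nu$ be the number of $i\in J$ for which $K_i$ is not a singleton. Our standing assumption is the following part of MPVC-LICQ:

$$0\in\sum_{i\in J}\alpha_iK_i\ \Longrightarrow\ \alpha=0. \tag{LI}$$

By compactness, there is then $\kappa>0$ with $\|\sum_{i\in J}\alpha_i\xi_i\|\ge\kappa\|\alpha\|$ for all $\alpha$ and all $\xi_i\in K_i$.

For $\beta\subseteq I_{00}$, define

$$C_\beta:=\{\eta\in\mathbb R^J:\ \eta_i\ge0\ (i\in\beta),\ \ \eta_i=0\ (i\in J\setminus\beta)\},$$

$$Z_\beta:=\operatorname{conv}\Big(\partial_cf(0)\cup\bigcup_{i\in I_{0-}}\big(-\partial_cH_i(0)\big)\cup\bigcup_{i\in I_{+0}\cup\beta}\partial_cG_i(0)\Big),\qquad\mu_\beta:=\sigma_{Z_\beta}.$$

Let $d_\beta(\eta)$ be the $\ell_1$-distance from $\eta$ to $C_\beta$. With $H_J:=(H_i)_{i\in J}$, the *branch* $\beta$ is the system

$$H_J(x)\in C_\beta,\qquad H_i(x)\ge0\ \ (i\in I_{0-}),\qquad G_i(x)\le0\ \ (i\in I_{+0}\cup\beta).$$

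Near the origin, the feasible set is the union of the branches.

The first two lemmas are standard; for the second, compare [19].

**Lemma 2.1** *If $\sigma_K\ge0$ on a convex cone $C$, then some $\xi\in K$ satisfies $\langle\xi,\cdot\rangle\ge0$ on $C$.*

*Proof* Otherwise $K$ can be strictly separated from the dual cone of $C$. This gives $y\in\operatorname{cl}C$ with $\sigma_K(y)<0$. □

**Lemma 2.2** *Let $\Phi:\mathbb R^n\to\mathbb R^J$ be locally Lipschitz and $\kappa,\rho>0$. Suppose that $\|\sum_i\alpha_i\xi_i\|\ge\kappa\|\alpha\|$ whenever $x\in y+\rho\mathbb B$ and $\xi_i\in\partial_c\Phi_i(x)$. If $\|\Phi(y)-\eta\|<\kappa\rho$, then $\Phi(y')=\eta$ for some $y'\in y+\rho\mathbb B$.*

*Proof* Choose $\kappa'<\kappa$ with $\|\Phi(y)-\eta\|<\kappa'\rho$. A minimizer $y'$ of $\|\Phi(x)-\eta\|+\kappa'\|x-y\|$ over the ball lies in its interior. If $\Phi(y')\ne\eta$, the chain rule gives $0\in\sum_i\alpha_i\partial_c\Phi_i(y')+\kappa'\mathbb B$ with $\|\alpha\|=1$, a contradiction. □

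The third lemma enlarges a sub-differential without changing the feasible set.

**Lemma 2.3** *Let $0\notin K$, and let $h:\mathbb R^n\to\mathbb R$ satisfy $h(0)=0$ and $h(y)-h(y')\le\sigma_K(y-y')$ for all $y,y'$. There is a Lipschitz function $H$ which has the same sign as $h$ at every point and satisfies $H(x)=h(x)+o(\|x\|)$ and $\partial_cH(0)=K$.*

*Proof* Choose $d$ with $\sigma_K(d)<0$ and put $z_k:=2^{-k}d$ for $k\ge1$. Then $h(z_k)<0$. Choose $0<\rho_k\le\|z_k\|/(4k)$ such that $h<0$ on $B_k:=z_k+\rho_k\mathbb B$. These balls are disjoint. Define

$$p_k(x):=h(z_k)+\sigma_K(x-z_k)+\frac{\|x-z_k\|-\rho_k}{k},\qquad H:=\min\{h,\inf_kp_k\}.$$

We have $p_k\ge h$ outside the interior of $B_k$. Hence $H=h$ off the balls, and $H\le h<0$ on them. So the signs agree.

The function $h$ and all $p_k$ with $k\ge k_0$ have increments bounded by $\sigma_K+\|\cdot\|/k_0$, and so does their infimum. This infimum equals $H$ near the origin, and everywhere if $k_0=1$. Thus $H$ is Lipschitz and $\partial_cH(0)\subseteq K$. Also $|H-h|=O(\rho_k)$ on $B_k$, which gives $H-h=o(\|x\|)$.

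Near $z_k$ we have $H=p_k$, so $\partial_cH(z_k)\supseteq K$. Upper semicontinuity yields $\partial_cH(0)\supseteq K$. □

## 3 The Sharp Condition

**Definition 3.1** The *datum* of (P) consists of the five index sets, the set $\partial_cf(0)$, and the sub-differentials at the origin of those $G_i$ and $H_i$ that vanish there. Any problem with a given datum is a *realization* of it. A datum is

- *admissible* if the origin is a local solution of some realization;
- *D-admissible* if this realization can be chosen with all $H_i$, $i\in J$, directionally differentiable at the origin.

A condition on data is *sharp* (resp. *D-sharp*) if it is equivalent to admissibility (resp. D-admissibility).

A sharp condition implies every necessary condition that is stated in terms of the datum. A D-sharp condition does the same for problems with directionally differentiable $H_i$, which include the piecewise smooth and the semialgebraic Lipschitz problems.

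Recall that *strong stationarity* means

$$0\in\partial_cf(0)-\sum_{i\in J\cup I_{0-}}\lambda_i^H\partial_cH_i(0)+\sum_{i\in I_{+0}}\lambda_i^G\partial_cG_i(0),$$

with $\lambda_i^H\ge0$ on $I_{00}\cup I_{0-}$ and $\lambda^G\ge0$. For non-smooth data it is not necessary, even under MPVC-LICQ.

**Example 3.1** Minimize $\tau$ subject to $\max\{-s,-z\}-\tau\le0$, $s\ge0$ and $sz\le0$. The first constraint is a pair of type $I_{+0}$ with $H\equiv1$. Every feasible point has $s=0$ or $z\le0$, so the origin is optimal. MPVC-LICQ holds. However, the inclusion above forces the multiplier of $H=s$ to be $-1$.

If a second biactive pair in two new variables is added, all hypotheses of [9, Theorem 4.3] hold. Indeed, the linearized cone used there equals the feasible set, and the cones required to be closed are finitely generated. So that theorem does not hold as stated, because two branches need not have the same multipliers. Theorem 4.2 below shows what they do have in common.

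**Definition 3.2** A *model* of a datum is a map $h:\mathbb R^n\to\mathbb R^J$ with $h(0)=0$ and

$$h_i(y)-h_i(y')\le\sigma_i(y-y')\qquad(i\in J,\ \ y,y'\in\mathbb R^n).$$

Let $L:=\max\{\|\zeta\|:\zeta\in Z_{I_{00}}\}$, and fix $M>L/\kappa$. Put $Y_N:=\mathbb Z^n\cap[-N,N]^n$. The *test of level $N$* is the following finite system in the unknowns $\eta(y)\in\mathbb R^J$, $y\in Y_N$:

$$\eta(0)=0,\qquad\eta_i(y)-\eta_i(y')\le\sigma_i(y-y'),\qquad\mu_\beta(y)+Md_\beta(\eta(y))\ge0, \tag{1}$$

for all $y,y'\in Y_N$, $i\in J$ and $\beta\subseteq I_{00}$. The *homogeneous test* also requires $\eta(ty)=t\eta(y)$ whenever $t>0$ and $y,ty\in Y_N$.

**Theorem 3.1** *Under (LI), the following are equivalent.*

(a) *The datum is admissible.*

(b) *Some model $h$ satisfies, for all $y\in\mathbb R^n$ and $\beta\subseteq I_{00}$,*

$$h(y)\in C_\beta\ \Longrightarrow\ \mu_\beta(y)\ge0. \tag{2}$$

(c) *The test of every level is solvable.*

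*The same equivalence holds for D-admissibility, homogeneous models and homogeneous tests. Every model satisfying (2) also satisfies*

$$\mu_\beta(y)+Md_\beta(h(y))\ge0\qquad(y\in\mathbb R^n,\ \beta\subseteq I_{00}). \tag{3}$$

*Proof* (a)⇒(b): Take a realization with a local solution at the origin, and put $H^r(y):=H_J(ry)/r$. Given $\delta>0$ and a ball, we have $\partial_cH^r_i\subseteq K_i+\delta\mathbb B$ on that ball for small $r>0$. By the mean value theorem and the Arzelà–Ascoli theorem, $H^r$ converges locally uniformly to a model $h$ along a sequence $r\downarrow0$. If $H_J$ is directionally differentiable, then $h=H_J'(0;\cdot)$ is homogeneous.

Suppose that $h(y)\in C_\beta$ and $\mu_\beta(y)<0$. Lemma 2.2, applied to $H^r$ with constant $\kappa/2$, gives points $y_r\to y$ with $H^r(y_r)=h(y)$. Let $\varphi$ be one of the functions $f$, $-H_i$ ($i\in I_{0-}$), $G_i$ ($i\in I_{+0}\cup\beta$). Then

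$$\limsup_r\varphi(ry_r)/r\le\varphi^\circ(0;y)\le\mu_\beta(y)<0.$$

So for small $r$ the point $ry_r$ is feasible and $f(ry_r)<0$, a contradiction.

(b)⇒(a): For $i\in J$, let $H_i$ be obtained from $h_i$ by Lemma 2.3; note that $0\notin K_i$ by (LI). If $h$ is homogeneous, these functions are directionally differentiable at the origin. Define each of $f$, $-H_i$ ($i\in I_{0-}$) and $G_i$ ($i\in I_{+0}\cup I_{00}$) as the support function of its prescribed sub-differential plus $\|x\|^2$. Let the remaining functions be constants of the prescribed signs. This is a realization.

Suppose that $x\neq0$ is feasible and $f(x)\le0$. For $\beta:=\{i\in I_{00}:h_i(x)>0\}$ we get $h(x)\in C_\beta$ and $\mu_\beta(x)\le-\|x\|^2$, contrary to (2).

(b)⇒(c): It suffices to prove (3) and restrict $h$ to $Y_N$. Let $\delta:=d_\beta(h(y))$; by (2) we may assume $\delta>0$. Choose $\rho>\delta/\kappa$ with $L\rho\le M\delta$. Since $\partial_ch_i\subseteq K_i$ everywhere, Lemma 2.2 gives $y'\in y+\rho\mathbb B$ with $h(y')\in C_\beta$. Hence $0\le\mu_\beta(y')\le\mu_\beta(y)+M\delta$.

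(c)⇒(b): Let $\eta$ solve the test of level $N^2$. Following McShane [20], put

$$h^N_i(y):=\frac1N\min_{y'\in Y_{N^2}}\big(\eta_i(y')+\sigma_i(Ny-y')\big).$$

Then $h^N$ is a model, and $h^N(y'/N)=\eta(y')/N$ for $y'\in Y_{N^2}$. So $h^N$ satisfies (3) on the grid $Y_{N^2}/N$. A subsequence converges locally uniformly to a model $h$. The grids become dense in $\mathbb R^n$, so $h$ satisfies (3), and hence (2).

In the homogeneous case, $h^N(ty)=th^N(y)$ whenever $y$ and $ty$ are grid points and $t>0$. In the limit this holds for all $y$ and all positive integers $t$. It follows for rational $t>0$, and by continuity for all $t>0$. □

## 4 Stationarity Conditions

We now look for finite forms of the sharp condition. A *multiplier for the branch $\beta$* is a family $(\lambda_i,\xi_i)_{i\in J}$ such that

$$\xi_i\in K_i\ \ (i\in J),\qquad\lambda_i\ge0\ \ (i\in\beta),\qquad\sum_{i\in J}\lambda_i\xi_i\in Z_\beta. \tag{4}$$

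Writing the element of $Z_\beta$ as a convex combination turns (4) into the Fritz John condition of the branch. Under MPVC-LICQ the weight of $\partial_cf(0)$ is positive, so (4) is the KKT condition up to scaling.

**Theorem 4.1** *Assume (LI).*

(i) *If the datum is admissible, every branch has a multiplier.*

(ii) *Suppose that every branch $\beta$ has a multiplier $(\lambda^\beta,\xi^\beta)$. Suppose also that, for each $i\in J$, either $\xi_i^\beta$ does not depend on $\beta$ or no two of the numbers $\lambda_i^\beta$ have a negative product. Then the datum is D-admissible.*

*In particular, if $\nu=0$ or $I_{00}=\emptyset$, the existence of a multiplier for every branch is sharp and D-sharp.*

*Proof* (i) Apply Clarke's multiplier rule [12, Theorem 6.1.1] and the sum rule to the branch. By (LI), the weights of the sets generating $Z_\beta$ are not all zero. Normalize their sum to one.

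(ii) Put $h_i:=\min_\beta\langle\xi_i^\beta,\cdot\rangle$ if all $\lambda_i^\beta\ge0$, and $h_i:=\max_\beta\langle\xi_i^\beta,\cdot\rangle$ otherwise. This is a homogeneous model, and the hypothesis gives $\lambda_i^\beta h_i\le\lambda_i^\beta\langle\xi_i^\beta,\cdot\rangle$ for all $i$ and $\beta$. If $h(y)\in C_\beta$, then

$$\mu_\beta(y)\ge\sum_i\lambda_i^\beta\langle\xi_i^\beta,y\rangle\ge\sum_i\lambda_i^\beta h_i(y)\ge0.$$

Theorem 3.1 completes the proof. □

Thus any further information must come from multipliers that change sign between branches. The next theorem extracts it for two branches, for instance the complementary pair considered in [9].

**Theorem 4.2** (Two-branch rule) *Let the origin be a local solution of (P) at which (LI) holds and the functions $H_i$, $i\in J$, are directionally differentiable. Then any two branches $\beta_1,\beta_2$ have multipliers $(\lambda^1,\xi^1)$ and $(\lambda^2,\xi^2)$ such that*

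$$\lambda_i^1\lambda_i^2<0\ \Longrightarrow\ \xi_i^1=\xi_i^2\qquad(i\in J). \tag{5}$$

*For data with (LI) and $|I_{00}|\le1$, this condition is D-sharp.*

*Proof* By Theorem 3.1, some homogeneous model $h$ satisfies (3). Let

$$W_\beta:=Z_\beta\times\{\lambda\in[-M,M]^J:\lambda_i\ge0\ (i\in\beta)\}.$$

Then (3) says that

$$\max_{(\zeta,\lambda)\in W_\beta}\big(\langle\zeta,y\rangle-\langle\lambda,h(y)\rangle\big)\ge0\qquad(y\in\mathbb R^n). \tag{6}$$

For $\omega=(\zeta^1,\lambda^1,\zeta^2,\lambda^2)\in W:=W_{\beta_1}\times W_{\beta_2}$ and $y=(y^1,y^2)\in\mathbb R^{2n}$, define

$$\Lambda(\omega,y):=\sum_{j=1}^2\big(\langle\zeta^j,y^j\rangle-\langle\lambda^j,h(y^j)\rangle\big),\qquad\Theta(\omega,y):=\sum_{j=1}^2\langle\zeta^j,y^j\rangle+\sum_{i\in J}\Theta_i,$$

where

$$\Theta_i:=\begin{cases}\sigma_i(-\lambda_i^1y^1)+\sigma_i(-\lambda_i^2y^2),&\lambda_i^1\lambda_i^2\ge0,\\ \sigma_i(-\lambda_i^1y^1-\lambda_i^2y^2),&\lambda_i^1\lambda_i^2\le0.\end{cases}$$

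The two expressions agree when $\lambda_i^1\lambda_i^2=0$. Hence $\Theta$ is continuous, and it is convex in $y$.

We claim that $\Lambda\le\Theta$. For indices of the first kind, use $ah_i(y')\le\sigma_i(ay')$, which holds for every real $a$ because $h_i(0)=0$. For indices of the second kind, homogeneity gives, for $a,b\ge0$,

$$ah_i(y')-bh_i(y'')=h_i(ay')-h_i(by'')\le\sigma_i(ay'-by'').$$

This proves the claim.

The function $\Theta(\omega,\cdot)$ is the support function of the compact convex set

$$\Big\{\Big(\zeta^1-\sum_i\lambda_i^1\xi_i^1,\ \zeta^2-\sum_i\lambda_i^2\xi_i^2\Big):\ \xi_i^1,\xi_i^2\in K_i\text{ satisfy (5)}\Big\}.$$

Suppose that the assertion fails. Then none of these sets contains the origin, so for each $\omega$ there is $y$ with $\Theta(\omega,y)<0$. Since $\Theta$ is continuous, and convex in $y$, a partition of unity on $W$ gives a continuous map $y(\omega)$ with $\Theta(\omega,y(\omega))<0$.

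The function $\Lambda$ is linear in $\omega$, and $W$ is compact and convex. By Kakutani's theorem, some $\omega^*$ maximizes $\Lambda(\cdot,y(\omega^*))$ over $W$. From (6) we obtain

$$0\le\Lambda(\omega^*,y(\omega^*))\le\Theta(\omega^*,y(\omega^*))<0,$$

a contradiction.

If $|I_{00}|\le1$, there are at most two branches, and (5) gives the hypothesis of Theorem 4.1(ii). □

Next, let $\nu=1$, with any number of biactive constraints. Let $k\in J$ be the index for which $K_k$ is not a singleton. For $\beta\subseteq I_{00}\setminus\{k\}$, let $K_\beta^+$ (resp. $K_\beta^-$) be the set of sub-gradients $\xi_k$ that occur in a multiplier for $\beta$ with $\lambda_k\ge0$ (resp. $\lambda_k\le0$).

**Theorem 4.3** *For data with (LI) and $\nu=1$, the following condition is sharp and D-sharp. The subsets of $I_{00}\setminus\{k\}$ can be divided into two possibly empty families $\mathcal B^+$ and $\mathcal B^-$ such that:*

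(i) *$K_\beta^+\ne\emptyset$ for $\beta\in\mathcal B^+$, and $K_\gamma^-\ne\emptyset$ for $\gamma\in\mathcal B^-$;*

(ii) *$K_\beta^+\cap K_\gamma^-\neq\emptyset$ whenever $\beta\in\mathcal B^+$ and $\gamma\in\mathcal B^-$;*

(iii) *if $k\in I_{00}$, then for each $\gamma\in\mathcal B^-$ the branch $\gamma\cup\{k\}$ has a multiplier with $\lambda_k=0$.*

*Proof* Write $K_i=\{a_i\}$ for $i\ne k$. Every model has $h_i=\langle a_i,\cdot\rangle$ for these $i$. For $\beta\subseteq I_{00}\setminus\{k\}$, define the convex sets

$$T_\beta:=\{y:\langle a_i,y\rangle\ge0\ (i\in\beta),\ \langle a_i,y\rangle=0\ (i\in J\setminus(\beta\cup\{k\}))\},\qquad D_\beta:=\{y\in T_\beta:\mu_\beta(y)<0\}.$$

Condition (2) says that $h_k$ has no zero in any $D_\beta$ and, if $k\in I_{00}$, that $h_k(y)<0$ whenever $y\in D_\beta$ and $G_k^\circ(0;y)<0$. We make three observations.

First, by (LI) and separation, there is $d$ orthogonal to all $a_i$ with $\sigma_k(d)<0$. For every model, $h_k$ decreases strictly along $d$. If $y\in D_\beta$, then $y\pm\varepsilon d\in D_\beta$ for small $\varepsilon$. So if $h_k\ge0$ or $h_k\le0$ on all of $D_\beta$, the inequality is strict there. This applies in particular to $h_k=\langle\xi,\cdot\rangle$ with $\xi\in K_k$.

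Second, for $\xi\in K_k$,

$$\xi\in K_\beta^\pm\iff\pm\langle\xi,\cdot\rangle\le0\ \text{ on }D_\beta. \tag{7}$$

Indeed, (4) gives $\lambda_k\langle\xi,y\rangle\le\mu_\beta(y)<0$ on $D_\beta$. Conversely, the right side of (7) is strict by the first observation, so $\mu_\beta\ge0$ on the polyhedral cone $\{y\in T_\beta:\pm\langle\xi,y\rangle\ge0\}$. Lemma 2.1 and Farkas' lemma give the multiplier.

Third, by the same two lemmas, the requirement on $\gamma$ in (iii) is equivalent to $\mu_{\gamma\cup\{k\}}\ge0$ on $T_\gamma$. This means that $G_k^\circ(0;\cdot)\ge0$ on $D_\gamma$.

Now let a model satisfy (2). Then $h_k$ has constant sign on each $D_\beta$. Put $\beta$ in $\mathcal B^+$ if $h_k<0$ on $D_\beta$, and in $\mathcal B^-$ otherwise. The third observation gives (iii). Let $\beta\in\mathcal B^+$ and $\gamma\in\mathcal B^-$. For $y\in D_\gamma\cup\{0\}$ and $y'\in D_\beta\cup\{0\}$,

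$$\sigma_k(y-y')\ge h_k(y)-h_k(y')\ge0.$$

These differences form a convex cone, so Lemma 2.1 and (7) give (ii). The same argument with $y=0$ or $y'=0$ gives (i).

Conversely, assume (i)–(iii), and let $D^\pm:=\{0\}\cup\bigcup_{\beta\in\mathcal B^\pm}D_\beta$. By (i), (ii) and (7), we have $\sigma_k(y-y')\ge0$ for $y\in D^-$ and $y'\in D^+$. Put

$$h_k(y):=\inf_{y'\in D^+}\sigma_k(y-y').$$

Then $h_k(0)=0$, and we obtain a homogeneous model with $h_k\le0$ on $D^+$ and $h_k\ge0$ on $D^-$. The first observation makes these inequalities strict on each $D_\beta$. Together with (iii), this gives (2). □

The following example shows that the new rules exclude points which pass the KKT test on every branch with M-stationary multipliers.

**Example 4.1** In the variables $(t,w,s,z)$, take

$$f=\max\{w-t-z,\,-w-t-s\},\qquad(H_1,G_1)=(s,z),\qquad(H_2,G_2)=(w-|t|,1).$$

MPVC-LICQ holds, $I_{00}=\{1\}$, and $K_2=\{(\theta,1,0,0):|\theta|\le1\}$. Each branch has exactly one multiplier:

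$$\beta=\emptyset:\ \ \lambda=(-1,-1),\ \theta=1;\qquad\qquad\beta=\{1\}:\ \ \lambda=(0,\tfrac12),\ \theta=-1.$$

In KKT scaling, $(\lambda_1^H,\lambda_1^G)$ equals $(-1,0)$ and $(0,1)$, respectively, so both are M-stationary. But $\lambda_2$ changes sign, and the sub-gradients differ. Thus (5) fails, and by Theorem 4.3 no Lipschitz problem with these sub-differentials has a local solution at the origin.

The next example shows that directional differentiability cannot be dropped from Theorem 4.2.

**Example 4.2** Consider the closed edge path in $[-1,1]^4$ that starts at $(1,1,1,1)$ and reverses the coordinates $1,2,3,4,1,2,3,4$ in turn. Let $\pi:\mathbb R\to[-1,1]^4$ traverse it at constant speed with period $2$, so that $\pi(r+1)=-\pi(r)$. Let $\Phi(w):=\max_p\langle p,w\rangle$, where $p$ ranges over the midpoints of its eight edges. Then $\Phi\ge0$ and $\Phi(\pi(r))=3$.

Let $\Sigma$ reverse the second and fourth coordinates. The vertices of the path have at most one sign change, and their images under $\Sigma$ have at least two. Hence an edge of the path and the image of any such edge are disjoint, so their midpoints have opposite non-zero entries in some coordinate. It follows that

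$$\Phi(a)+\Phi(\Sigma a)\le4\qquad(a\in[-1,1]^4). \tag{8}$$

Put $g(t):=0.9\,t\,\pi(\log_Rt)$ for $t>0$ and $g(t):=0$ for $t\le0$. For large $R$, each $g_i$ is 1-Lipschitz. Define

$$\varphi_0:=\Phi(w)-\tfrac52t+2|t'-t|,\qquad\varphi_1:=\Phi\big(w_1,-\tfrac{w_2}R,w_3,-\tfrac{w_4}R\big)-\tfrac52t+2|t'-Rt|.$$

Minimize $\max\{\varphi_0-s,\varphi_1-z\}$ subject to $s\ge0$, $sz\le0$ and

$$w=(g_1(t),g_2(t'),g_3(t),g_4(t')),$$

where the four equations are pairs with $G\equiv1$. MPVC-LICQ holds, and $|I_{00}|=1$. At feasible points, both $\varphi_0$ and $\varphi_1$ are at least $\Phi(g(t))-\frac52t\ge0$. So the origin is optimal.

A homogeneous model replaces $g(t)$ by $ta$ for $t\ge0$, with some $a\in[-1,1]^4$. Condition (2) with $t=t'=1$, $s=0$ and large $z$ gives $\Phi(a)\ge\frac52$. With $t=1$, $t'=R$, large $s$ and $z\uparrow0$, it gives $\Phi(\Sigma a)\ge\frac52$. This contradicts (8). Hence the datum is not D-admissible, and by the last part of Theorem 4.2 the two-branch rule fails.

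## 5 Universality of the Sharp Condition

A *constraint datum* is a datum without $\partial_cf(0)$. It is *rational* if its sub-differentials are polytopes with rational vertices. Let $\mathcal A$ (resp. $\mathcal A_D$) be the set of $v\in\mathbb R^n$ for which the choice $\partial_cf(0)=\{v\}$ makes it admissible (resp. D-admissible). Clearly $\mathcal A_D\subseteq\mathcal A$. For smooth data with MPVC-LICQ, both sets equal the polyhedral cone described by strong stationarity.

A set is *effectively closed* if its complement is the union of a recursively enumerable family of open cubes with rational centers and radii. The middle-third Cantor set is an example.

**Lemma 5.1** *For a rational constraint datum with (LI), the sets $\mathcal A$ and $\mathcal A_D$ are effectively closed.*

*Proof* There is an integer $C$ such that, for each integer $R\ge1$, the value $M=CR$ can be used in (1) for all $v$ with $\|v\|_\infty<R$. In the variables $(v,\eta)$, the test of level $N$, homogeneous or not, defines a finite union of rational polyhedra. Its projection $P_{N,R}$ to the $v$-space is a computable finite union of rational polyhedra, and so it is closed.

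For all $N$ and $R$, list the rational open cubes in $\{\|v\|_\infty<R\}$ that miss $P_{N,R}$. By Theorem 3.1, their union is the complement of $\mathcal A$ (resp. $\mathcal A_D$). □

For the converse, we first encode functional inequalities in a datum. Let $U$ be a space $\mathbb R^D$ with the $\ell_1$-norm, and let $c\in\mathbb R^p$ be a parameter. The unknowns are 1-Lipschitz functions $Q_1,\dots,Q_\nu:U\to\mathbb R$ that vanish at the origin. An *elementary inequality* is a requirement

$$\psi\big(u,Q_a(Su),Q_{a'}(S'u)\big)+\langle c,Bu\rangle\ge0\qquad\text{for all }u. \tag{9}$$

Here $u$ ranges over a Euclidean space, $a\ne a'$, and $S,S',B$ are rational linear maps. The function $\psi$ is a maximum of finitely many rational linear forms and is 1-Lipschitz in each of its last two arguments. We write $v_c:=(1,c,0,\dots,0)$.

**Lemma 5.2** *Let finitely many elementary inequalities be divided into groups $\Gamma_0,\dots,\Gamma_m$, so that no unknown occurs twice in one group. Let $R\ge1$ be an integer. There is a rational constraint datum with MPVC-LICQ, with $\nu$ non-singleton sets $K_i$ and with $|I_{00}|=m$, that has the following properties.*

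(i) *If $v_c\in\mathcal A$, the inequalities have a solution.*

(ii) *Suppose that $\|c\|_\infty\le R$ and that the inequalities have a homogeneous solution with $\partial_cQ_a(0)=[-1,1]^D$ for all $a$. Then $v_c\in\mathcal A_D$. If the $Q_a$ are piecewise linear, the origin solves a piecewise affine realization with objective $\langle v_c,\cdot\rangle$.*

*Proof* Index the inequalities and their ingredients by $j$. The vector $x$ consists of $\tau\in\mathbb R$ and $b\in\mathbb R^p$, followed by pairs $(X_a,w_a)\in U\times\mathbb R$ for $a\le\nu$, one vector $u^j$ for each inequality, and pairs $(s_\ell,z_\ell)\in\mathbb R^2$ for $1\le\ell\le m$. Thus $\langle v_c,x\rangle=\tau+\langle c,b\rangle$. Put $z_0:=0$ and

$$\varphi_\ell:=\sum_{j\in\Gamma_\ell}\Big(\psi_j(u^j,w_{a_j},w_{a'_j})+\|X_{a_j}-S_ju^j\|_1+\|X_{a_j'}-S_j'u^j\|_1\Big)+R\Big\|b-\sum_{j\in\Gamma_\ell}B_ju^j\Big\|_1,$$

$$F:=\max_{0\le\ell\le m}\Big(\varphi_\ell-z_\ell-\sum_{\ell'>\ell}s_{\ell'}\Big).$$

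The function $F$ is a maximum of finitely many rational linear forms. Consider the system

$$F-\tau\le0,\qquad w_a-Q_a(X_a)=0\ \ (a\le\nu),\qquad s_\ell\ge0,\ \ s_\ell z_\ell\le0\ \ (1\le\ell\le m). \tag{10}$$

The first constraint is a pair with $H\equiv1$, and the equations are pairs with $G\equiv1$. Our constraint datum is that of (10) when $\partial_cQ_a(0)=[-1,1]^D$ for all $a$. To verify MPVC-LICQ, inspect first the coordinate $\tau$, then the coordinates $w_a$, and then $s_\ell$ and $z_\ell$.

(i) Take a model $h$ satisfying (2). Its biactive components are the coordinates $s_\ell$. The support function belonging to the $a$th equation is $w_a+\|X_a\|_1$. So the corresponding component of $h$ has the form $w_a-Q_a(X_a)$, with $Q_a$ 1-Lipschitz and $Q_a(0)=0$.

Suppose that these functions violate an inequality $j\in\Gamma_\ell$ at $u$. Set

$$u^j=u,\qquad X_{a_j}=S_ju,\qquad X_{a'_j}=S'_ju,\qquad b=B_ju.$$

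Set all other $u^{j'}$ and $X_a$ to zero, and put $w_a=Q_a(X_a)$ for all $a$. The other members of $\Gamma_\ell$ involve other unknowns, so they contribute zero to $\varphi_\ell$. Hence $\varphi_\ell+\langle c,b\rangle<0$, and we can choose $\tau$ with $\varphi_\ell<\tau<-\langle c,b\rangle$.

Take $s_{\ell'}=0$ for $\ell'\ne\ell$. Take $z_{\ell'}=0$ for $\ell'<\ell$, and $z_{\ell'}$ large for $\ell'>\ell$. If $\ell\ge1$, take $s_\ell$ large and $z_\ell<0$ close to zero. Then $F<\tau$. With $\beta=\{\ell\}$, or $\beta=\emptyset$ if $\ell=0$, we have $h(x)\in C_\beta$ and $\mu_\beta(x)<0$. This contradicts (2).

(ii) Use the given solution in (10), and let $x$ be feasible. Let $\ell$ be the largest index with $s_\ell>0$, or $\ell=0$ if there is none. Then $z_\ell\le0$, so $\tau\ge F\ge\varphi_\ell$. The Lipschitz bounds and $\|c\|_\infty\le R$ give

$$\tau+\langle c,b\rangle\ge\sum_{j\in\Gamma_\ell}\Big(\psi_j\big(u^j,Q_{a_j}(S_ju^j),Q_{a_j'}(S'_ju^j)\big)+\langle c,B_ju^j\rangle\Big)\ge0.$$

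So the origin is optimal. Homogeneous functions are directionally differentiable there. □

Next we describe the computations to be encoded. An *automaton* has a finite set $V$ of states, an initial state $k_0$, an accepting state $k_*$, and a finite set $\mathcal T$ of transitions $e=(k,l,A,g,B)$. Here $k,l\in V$, $g\in\mathbb Z^d$, $B\in\mathbb Z^{p\times d}$, and $A\in\mathbb Z^{d\times d}$ preserves the first coordinate. On input $c\in\mathbb R^p$, the *guard* of $e$ is

$$r_e(u):=\langle g,u\rangle+\langle c,Bu\rangle.$$

If $r_e(u)>0$, the automaton may move from $(k,u)$ to $(l,Au)$. A *run* is a sequence of moves starting at $(k_0,\bar u)$, where $\bar u:=(1,0,\dots,0)$. The input is *accepted* if some run reaches $k_*$.

**Lemma 5.3**

(i) *If $E\subseteq\mathbb R^p$ is effectively closed, some automaton accepts exactly $\mathbb R^p\setminus E$.*

(ii) *Let $\mathcal N_0,\mathcal N_1$ be disjoint recursively enumerable sets of positive integers. There is an automaton with $p=1$ that accepts $1/t$ for $t\in\mathcal N_1$. For each $t\in\mathcal N_0$, it does not accept $1/t$, and its runs on this input have bounded length.*

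*Proof* Counter machines compute all partial recursive functions [21]. An automaton simulates such a machine by keeping $u_1=1$ and storing the counters in the other coordinates. An increment is the map $u_i\mapsto u_i+u_1$ with guard $u_1$. A zero test has two transitions, with guards $u_1-2u_i$ and $2u_i-u_1$; the second may apply the decrement $u_i\mapsto u_i-u_1$.

(i) The automaton increments one counter an arbitrary number of times. It then computes the cube with that index in the enumeration of $\mathbb R^p\setminus E$. The cube is stored as natural numbers $t,\rho,a_i,a_i'$ and equals $\{c:|tc_i-a_i+a'_i|<\rho\text{ for all }i\}$. Finally, the automaton passes to $k_*$ through $2p$ transitions with guards $\rho\pm(tc_i-a_i+a_i')$, which have the required form.

(ii) A counter $j$ starts at $1$ and is incremented under the guard $2-(2j+1)c$. The loop is left under the opposite guard. For $c=1/t$, this happens exactly at $j=t$. The automaton then runs a deterministic machine that reaches $k_*$ if $t\in\mathcal N_1$ and stops in another state if $t\in\mathcal N_0$. □

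**Lemma 5.4** *Let an automaton and an integer $R\ge1$ be given. There is a rational constraint datum with MPVC-LICQ and $\nu=2$, and another with MPVC-LICQ and $|I_{00}|=2$, each having the following properties.*

(i) *If $c$ is accepted, then $v_c\notin\mathcal A$.*

(ii) *If $c$ is not accepted and $\|c\|_\infty\le R$, then $v_c\in\mathcal A_D$.*

(iii) *If in (ii) the runs on $c$ have bounded length, the origin solves a piecewise affine realization with objective $\langle v_c,\cdot\rangle$.*

*Proof* Choose a rational $\theta\in\,]0,1]$ such that

$$\theta\big(\|Au\|_1+|r_e(u)|\big)\le\|u\|_1 \tag{11}$$

for all transitions, all $u$ and all $\|c\|_\infty\le R$. Let $U:=(\mathbb R^d)^{V\cup\mathcal T}\times\mathbb R$. For a function $Q$ on $U$ and $\alpha\in V\cup\mathcal T$, let $q_\alpha$ be the restriction of $Q$ to the block $\alpha$. Consider the following requirements, for all $u\in\mathbb R^d$ and all $e=(k,l,A,g,B)$:

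$$\begin{aligned}
q_e(u)-\theta q_l(Au)+\theta r_e(u)&\ge0,\\
q_k(u)+\max\{-q_e(u),0\}-\theta r_e(u)&\ge0,\\
q_{k_*}(u)-u_1&\ge0,\\
\max\{-u_1,0\}-q_{k_0}(u_1\bar u)&\ge0.
\end{aligned} \tag{12}$$

Each involves at most two values of $Q$. It becomes an elementary inequality when these values are assigned to two different unknowns, the second being a dummy if necessary. We do this in two ways.

- Use $Q_1$ and $Q_2$ in every requirement, and add the inequalities $Q_1\ge Q_2$ and $Q_2\ge Q_1$. Put each inequality in its own group. Then $\nu=2$.
- Use $Q_{2j-1}$ and $Q_{2j}$ in the $j$th requirement, and let all the requirements form $\Gamma_0$. Let $\Gamma_1$ consist of the inequalities $Q_{2j-1}\ge Q_{2j}$. Let $\Gamma_2$ consist of the inequalities $Q_{2j}\ge Q_{2j+1}$, with indices read cyclically. Then $m=2$.

In both cases the added inequalities force all unknowns to equal one function $Q$. So the system is equivalent to (12). Take the datum given by Lemma 5.2.

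(i) The first two lines of (12) imply

$$q_k(u)\ge\theta\min\{q_l(Au),r_e(u)\}. \tag{13}$$

At the end of an accepting run, $q_{k_*}\ge1$. Following the run backwards with (13) gives $q_{k_0}(\bar u)>0$, contrary to the last line of (12). Now apply Lemma 5.2(i).

(ii) For a family $q=(q_k)_{k\in V}$, let $(Tq)_k(u)$ be the largest of the following numbers: zero, the right sides of (13) for the transitions leaving $k$, and $u_1$ if $k=k_*$. The operator $T$ is monotone. By (11), it preserves the class of homogeneous 1-Lipschitz families. It also preserves piecewise linearity. Moreover, $(Tq)_k(u)>0$ only if $k=k_*$ or some move leads from $(k,u)$ to a pair at which $q$ is positive.

The iterates $T^N0$ increase to a homogeneous 1-Lipschitz fixed point $q$. Since $c$ is not accepted, $(T^N0)_{k_0}(\bar u)=0$ for every $N$. Thus

$$Tq\le q,\qquad q_{k_0}(\bar u)=0. \tag{14}$$

Put $q_e(u):=\theta(q_l(Au)-r_e(u))$, which is 1-Lipschitz by (11). Then (14) gives all of (12); for $u_1<0$, the last line follows from the Lipschitz bound. For $X=((X^\alpha)_\alpha,t)\in U$, define

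$$Q(X):=\max\Big\{\sum_\alpha q_\alpha(X^\alpha),\ |t|-\sum_\alpha\|X^\alpha\|_1\Big\}.$$

This function is homogeneous and 1-Lipschitz, and its restrictions to the blocks are the $q_\alpha$. On the open cone $|t|>2\sum_\alpha\|X^\alpha\|_1$ it equals the second expression, whose gradients include every sign vector. So $\partial_cQ(0)$ is the whole cube, and Lemma 5.2(ii) applies.

(iii) Suppose that no run has $N$ moves. Let $\bar q_k:=\|\cdot\|_1$ for all $k$. Then $T\bar q\le\bar q$, so the piecewise linear family $q:=T^N\bar q$ satisfies $Tq\le q$. If $q_{k_0}(\bar u)$ were positive, some run would reach $k_*$ or would have $N$ moves. Hence (14) holds, and the construction in (ii) gives a piecewise linear $Q$. □

We can now state the main theorem of this section.

**Theorem 5.1** *For a compact set $E\subseteq\mathbb R^p$, the following are equivalent.*

(a) *$E$ is effectively closed.*

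(b) *$E=\{c\in\mathbb R^p:v_c\in\mathcal A\}$ for some rational constraint datum with (LI).*

(c) *The same holds for a rational constraint datum with MPVC-LICQ and $\nu=2$.*

(d) *The same holds for a rational constraint datum with MPVC-LICQ and $|I_{00}|=2$.*

*The equivalence remains true with $\mathcal A_D$ in place of $\mathcal A$.*

*Proof* Each of (c) and (d) implies (b). A rational open cube meets $\{v_c:c\in\mathbb R^p\}$ in a rational open cube or not at all, so Lemma 5.1 gives (b)⇒(a). Given (a), choose an integer $R$ with $E\subseteq[-R,R]^p$, and apply Lemma 5.4 to the automaton of Lemma 5.3(i). Then $v_c\in\mathcal A_D$ for $c\in E$, and $v_c\notin\mathcal A$ for $c\notin E$. □

The obstruction persists when irregular Lipschitz functions are excluded.

**Theorem 5.2** *There is a fixed rational constraint datum with MPVC-LICQ, which may be chosen with $\nu=2$ or with $|I_{00}|=2$, that has the following property. Let $\mathcal C$ be any class of locally Lipschitz problems containing the piecewise affine ones. Then no algorithm decides, given a positive integer $t$, whether some realization in $\mathcal C$ with $\partial_cf(0)=\{v_{1/t}\}$ has a local solution at the origin.*

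*Proof* There are disjoint recursively enumerable sets $\mathcal N_0,\mathcal N_1$ such that no recursive set contains $\mathcal N_0$ and misses $\mathcal N_1$ [22]. Apply Lemma 5.4, with $R=1$, to the automaton of Lemma 5.3(ii). The answer is positive for $t\in\mathcal N_0$ by part (iii), and negative for $t\in\mathcal N_1$ by part (i). □

Call a condition on data *of finite type* if, for each rational constraint datum, the objective gradients that satisfy it form a semialgebraic set. Consider any rule built from finitely many multipliers, sub-gradients and directions by polynomial equations, inequalities, logical connectives and quantifiers. By the Tarski–Seidenberg theorem, it is of finite type.

**Corollary 5.1** *Let $k\ge0$ be an integer, and consider data that satisfy MPVC-LICQ.*

(i) *On the data with $\nu\le k$, a sharp condition of finite type exists if and only if $k\le1$. The same is true of D-sharp conditions.*

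(ii) *On the data with $|I_{00}|\le k$, a D-sharp condition of finite type exists if and only if $k\le1$. For $k\ge2$, there is no sharp one either.*

*Proof* The rules of Theorems 4.1–4.3 are of finite type. For $k\ge2$, apply Theorem 5.1 to the Cantor set, which is not semialgebraic. □

## 6 Conclusions

Under (LI), Theorem 3.1 describes all the information about local optimality that Clarke sub-differentials contain. Theorems 4.1–4.3 put it in KKT form when $\nu\le1$ and, for directionally differentiable $H_i$, when $|I_{00}|\le1$. Once either bound is raised to two, every valid multiplier rule of finite type accepts some points that the sub-differentials already exclude. The tests (1) detect each such point at a finite level. By Theorem 5.2, that level has no computable bound.

Three cases are not settled here. The first is that of data violating (LI). The second is that of one biactive constraint with $\nu\ge2$ and no directional differentiability, where Example 4.2 shows that the two-branch rule can fail. The third arises because each construction in Sect. 5 fixes only one of $\nu$ and $|I_{00}|$: we do not know whether a finite sharp rule exists when both equal two.
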